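# On shape-independent gradient bounds and sticking in a nonlinear interface problem whose material laws cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the field in and around a nonlinear inclusion can become when its shape is arbitrary, and when a frictional interface stays stuck. The setting is the scalar interface problem with a uniformly elliptic operator $\operatorname{div}(p(|\nabla u|)\nabla u)$ inside and the Laplacian outside. Call $t_0>0$ a neutral level if $p(t_0)=1$. We give three results.

Firstly, in every dimension $d\ge2$ and for every measurable inclusion, a source-free, perfectly bonded solution with oscillation at most $\delta t_0R$ in a ball of radius $R$ satisfies $|\nabla u|\le t_0$ in the concentric ball of radius $R/2$. Here $\delta$ depends only on the dimension and the ellipticity.

Secondly, for $d=3$ and a nonzero uniform remote field, the supremum over all shapes of the maximal bonded field equals the first neutral level at or above the applied strength. It is infinite if there is no such level.

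Thirdly, for $d=3$ and a possibly nonmonotone friction law with threshold $\tau$, the hemivariational inequality has a slip-free solution for every Lipschitz geometry if and only if a neutral level lies between the applied strength and $\tau$. We add a consequence for optimal control with small targets and with controls supported away from the frictional boundary.

## 1 Introduction

Interface problems that couple a monotone equation in a bounded domain $\Omega$ with the Laplace equation outside are scalar models for a nonlinear body in an infinite elastic medium. They were studied with Signorini contact in [6] and with friction in [21]. Gwinner [15] treated nonmonotone set-valued transmission conditions by a hemivariational inequality (HVI), and proved well-posedness and the existence of optimal controls.

In that theory the interface is only Lipschitz, while a friction threshold is a pointwise bound on the traction. For two different linear materials the bonded field is typically unbounded at corners and edges, see e.g. [8], so one expects slip under arbitrarily small loads. This leads to our question: *for which interior laws $p$ do the tractions stay bounded, and the interface stuck, whatever the shape of $\Omega$?*

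The usual gradient bounds for composites require regular geometry. Examples are $C^{1,\alpha}$ interfaces [19, 20] and nonlinearities that are measurable in one variable only [5]; see [9] for a recent survey of related problems. For rough sets, [12] transfers a Lipschitz bound across the interface of a linear system, but assumes it on one side. For arbitrary geometry one has Meyers' higher integrability [22]. The optimal exponents for two linear phases in the plane are determined in [23].

We show that nonlinearity can change this picture completely. Suppose that $p(t_0)=1$ for a single value $t_0>0$. For example,

$$p(t)=\frac12+\frac1{1+t},\qquad t_0=1,$$

describes an inclusion that is stiffer than its surroundings at small strain and softer at large strain. Every uniform field of strength $t_0$ then solves the bonded problem in every geometry. This elementary fact is familiar in the physics of nonlinear composites. Our main result, Theorem 1, is that for uniformly elliptic laws and away from sources, $t_0$ is a local barrier for the gradient. No regularity of the inclusion and no smallness of the contrast are needed.

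In three dimensions, under a remote field $\xi_\infty\neq0$, the bonded solutions $U_\Omega$ then satisfy the exact formula

$$\sup_\Omega\|\nabla U_\Omega\|_{L^\infty(\mathbb R^3)}=\inf\{t\ge|\xi_\infty| : p(t)=1\},\qquad \inf\emptyset:=\infty .$$

The same number is the least friction threshold that gives a slip-free solution for all Lipschitz geometries.

The closest earlier work is the separation argument for planar gradient fields of Faraco and Székelyhidi [11], see also [17]. It rests on quasiconformal maps and essentially covers the case $d=2$ of Theorem 1. To our knowledge the theorem is new for $d\ge3$, as are the formula and the sticking criterion. In place of quasiconformality we use a Lipschitz replacement of the solution and a Harnack inequality along line segments.

Section 2 collects tools from regularity theory, states the interface problem, and reduces sticking to a traction bound. Section 3 constructs the replacement, and Section 4 proves the Harnack inequality. Section 5 combines them into the gradient bound. Section 6 treats the worst shape, sticking, and optimal control. Section 7 lists some open questions.

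## 2 Some preliminaries, the interface problem, and a sticking criterion

### 2.1 Some preliminaries from elliptic regularity theory

Let $d\ge2$ and $K\ge1$. A *law* is a function $\phi:\mathbb R^d\times[0,\infty)\to[0,\infty)$, measurable in $x$, such that for all $x$ and all $t\ge t'\ge0$,

$$\phi(x,0)=0,\qquad K^{-1}(t-t')\le\phi(x,t)-\phi(x,t')\le K(t-t').\tag{2.1}$$

Its flux is $a(x,\xi):=\phi(x,|\xi|)\,\xi/|\xi|$, with $a(x,0):=0$. For smooth $\phi$, the symmetric matrix $D_\xi a$ has the eigenvalues $\partial_t\phi$ and $\phi/t$. Hence, by approximation, every law satisfies

$$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge K^{-1}|\xi-\xi'|^2,\qquad |a(x,\xi)-a(x,\xi')|\le K|\xi-\xi'|.\tag{2.2}$$

A *solution* in an open set $D$ is a function $u\in H^1_{loc}(D)$ with $\operatorname{div}a(x,\nabla u)=0$ weakly. We call $t_0>0$ a *neutral level* if

$$\phi(x,t_0)=t_0\qquad\text{for all }x.$$

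The class of laws is invariant under rotations. The rescaling $u(x_0+rx)/(rt_0)$, $\phi(x_0+rx,t_0t)/t_0$ preserves $K$ and turns $t_0$ into $1$.

We use two classical facts.

**(R1)** Let $z$ be the difference of two solutions in $B_R$, for instance a solution minus a constant. Then $z$ is continuous. With $C_0\geq 1$ and $\alpha>0$ depending only on $d$ and $K$,

$$\sup_{B_{R/2}}|z|\le C_0R^{-d/2}\|z\|_{L^2(B_R)},\qquad \operatorname*{osc}_{B_r}z\le C_0\Big(\frac rR\Big)^\alpha\operatorname*{osc}_{B_R}z\quad(r\le R).$$

Indeed, by (2.2), $z$ solves a linear uniformly elliptic equation in divergence form with measurable coefficients. So the De Giorgi–Nash–Moser estimates [14, Theorems 8.17 and 8.22] apply.

**(R2)** Let $a$ be smooth and satisfy (2.2) and $|D_xa|\le C(1+|\xi|)$. Let $F$ be Lipschitz. Then weak solutions of $\operatorname{div}a(x,\nabla w)=F(x,w)$ are of class $C^2$, see [18, Chapter 4].

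For a continuous function $u$ we write

$$Z_u(x,y):=|x-y|-|u(x)-u(y)|.$$

Thus $u$ is 1-Lipschitz if and only if $Z_u\ge0$.

### 2.2 The interface problem

As in [15, Section 4], we pose the interface problem for $d=3$. Let $p$ be continuous, and let $t\mapsto tp(t)$ satisfy (2.1). This is the pointwise form of the strong monotonicity and Lipschitz continuity used in [15]. A measurable set $\Omega$ defines the flux

$$a_\Omega(x,\xi):=p(|\xi|)\xi\quad(x\in\Omega),\qquad a_\Omega(x,\xi):=\xi\quad(x\notin\Omega).$$

Every $t_0>0$ with $p(t_0)=1$ is a neutral level for all these fluxes.

An *admissible geometry* consists of a bounded Lipschitz domain $\Omega$ with connected exterior $\Omega^c=\mathbb R^3\setminus\overline\Omega$, and of two nonempty disjoint open parts $\Gamma_s,\Gamma_t$ of $\Gamma=\partial\Omega$ whose union has full surface measure. The part $\Gamma_t$ is bonded and $\Gamma_s$ is frictional. The normal $n$ points out of $\Omega$.

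Friction is described by a locally Lipschitz function $j:\mathbb R\to\mathbb R$ satisfying the growth conditions of [15, Section 2.2]. We assume that it has a *threshold* $\tau>0$. In Clarke's notation this means

$$\partial j(0)=[-\tau,\tau],\qquad\text{that is,}\qquad j^0(0;v)=\tau|v|.\tag{2.3}$$

A nonconvex example is the slip-weakening law $j(v)=\tau(1-e^{-|v|})$.

The loads are $f\in L^2(\Omega)$, $q\in L^2(\Gamma)$, and a remote field $\xi_\infty\in\mathbb R^3$. The remote field enters the data of [15] through the jump $u_0:=\xi_\infty\cdot x|_\Gamma$ and the additional surface load $\xi_\infty\cdot n$.

Let $\mathcal D:=\{z\in L^6(\mathbb R^3):\nabla z\in L^2\}$, normed by $\|\nabla z\|_{L^2}$. The exterior Poincaré–Steklov operator $S$ is characterized by

$$\langle Sz,\zeta\rangle=\int_{\Omega^c}\nabla z\cdot\nabla\zeta\,dx$$

for $z,\zeta\in\mathcal D$ with $z$ harmonic in $\Omega^c$. Let $E:=H^1(\Omega)\times\widetilde H^{1/2}(\Gamma_s)$, where the second factor consists of the functions in $H^{1/2}(\Gamma)$ supported in $\overline\Gamma_s$.

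The HVI of [15] reads: find $(\hat u,\hat v)\in E$ such that for all $(u,v)\in E$,

$$\begin{aligned}&\int_\Omega p(|\nabla\hat u|)\nabla\hat u\cdot\nabla u\,dx+\langle S(\hat u+\hat v-u_0),u+v\rangle+\int_{\Gamma_s}j^0(\hat v;v)\,ds\\&\qquad\ge\int_\Omega fu\,dx+\int_\Gamma(q+\xi_\infty\cdot n)(u+v)\,ds.\end{aligned}\tag{2.4}$$

Here $\hat v$ is the slip. We say that *the interface sticks* if (2.4) has a solution with $\hat v=0$.

By [15, Sections 2.3 and 4], problem (2.4) has exactly one solution if

$$j^0(v_1;v_2-v_1)+j^0(v_2;v_1-v_2)\le c_J|v_1-v_2|^2\quad(v_1,v_2\in\mathbb R),\qquad c_J\|\gamma\|^2<c_{\mathcal A}.\tag{2.5}$$

Here $\gamma:\widetilde H^{1/2}(\Gamma_s)\to L^2(\Gamma_s)$ is the embedding, and $c_{\mathcal A}>0$ is the monotonicity constant on $E$ of the first two terms of (2.4). Under (2.5), sticking therefore means that the unique solution has no slip.

### 2.3 The bonded problem and a sticking criterion

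The *bonded field* is the function $U\in\xi_\infty\cdot x+\mathcal D$ with

$$\int_{\mathbb R^3}(a_\Omega(x,\nabla U)-\xi_\infty)\cdot\nabla\zeta\,dx=\int_\Omega f\zeta\,dx+\int_\Gamma q\zeta\,ds\qquad\forall\zeta\in\mathcal D.\tag{2.6}$$

It exists and is unique by (2.2). For $f=0$, $q=0$ it is defined for every bounded measurable set $\Omega$, and we then denote it by $U_\Omega$.

For an admissible geometry, the traction $\mathsf t\in H^{-1/2}(\Gamma)$ of $U$ is given by

$$\langle\mathsf t,\zeta\rangle:=\int_\Omega\big(a_\Omega(x,\nabla U)\cdot\nabla\zeta-f\zeta\big)\,dx,\qquad\zeta\in H^1(\Omega).$$

**Lemma 1.** *The interface sticks if and only if*

$$\langle\mathsf t,v\rangle\le\tau\int_{\Gamma_s}|v|\,ds\qquad\forall v\in\widetilde H^{1/2}(\Gamma_s).\tag{2.7}$$

*In particular, it sticks if $p(t_0)=1$, $0<t_0\le\tau$, and $|\nabla U|\le t_0$ a.e. in a neighbourhood of $\overline\Gamma_s$.*

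**Proof.** For $\hat v=0$, (2.4) splits into the cases $v=0$ and $u=0$. The first is an equation. It says that $\hat u$, continued to $\Omega^c$ by $\xi_\infty\cdot x$ plus the harmonic extension of $\hat u-u_0$, solves (2.6). It also gives $\mathsf t=q+\xi_\infty\cdot n-S(\hat u-u_0)$. By (2.3), the second case is then (2.7).

For the last claim we use the trace theorem of Anzellotti [2]. A bounded vector field on a bounded Lipschitz domain, with integrable divergence, has a normal trace in $L^\infty(\Gamma)$ bounded by the supremum norm of the field. Apply this to $\chi\,a_\Omega(x,\nabla U)$, where $0\le\chi\le1$ is smooth, supported in the given neighbourhood, and equal to $1$ near $\overline\Gamma_s$. This field is bounded by $t_0p(t_0)=t_0\le\tau$, which gives (2.7). ∎

## 3 An intermediate result: Lipschitz replacement

In Sections 3 and 4, $d\ge2$ is arbitrary and $\phi$ is a law with neutral level $1$. We begin with a global bound, obtained by doubling the variables as in [16].

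**Lemma 2.** *Let $\phi$ and a Lipschitz function $F:\mathbb R^d\times\mathbb R\to\mathbb R$ be periodic in $x$ with respect to a cubic lattice. Suppose that*

$$F(x,s)\ge F(y,s')\qquad\text{whenever }s-s'\ge|x-y|.\tag{3.1}$$

*Then for every $\varepsilon>0$, the unique periodic weak solution of*

$$\operatorname{div}a(x,\nabla w)=\varepsilon w+F(x,w)$$

*is 1-Lipschitz.*

**Proof.** By (3.1), $F$ is nondecreasing in $s$. Existence and uniqueness follow from strong monotonicity.

Assume first that $a$ is as in (R2), so that $w\in C^2$. If the claim fails, then $w(x)-w(y)-|x-y|$ has a positive maximum at some pair $x_0\ne y_0$. With $e:=(x_0-y_0)/|x_0-y_0|$ we have

$$\nabla w(x_0)=\nabla w(y_0)=e.$$

Translating both points together, and moving each point separately along $e$, gives

$$D^2w(x_0)\le D^2w(y_0),\qquad\partial_e^2w(x_0)\le0\le\partial_e^2w(y_0).$$

Since $a(x,e)=e$ for all $x$, we have $D_xa(x,e)=0$. Hence at $x_0$ and at $y_0$,

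$$\operatorname{div}a(x,\nabla w)=\operatorname{tr}\big((I-e\otimes e)D^2w\big)+\partial_t\phi(x,1)\,\partial_e^2w.$$

Therefore

$$\varepsilon w(x_0)+F(x_0,w(x_0))\le\varepsilon w(y_0)+F(y_0,w(y_0)).$$

This contradicts (3.1), because $w(x_0)-w(y_0)>|x_0-y_0|$.

In general, extend $\phi$ as an odd function of $t$. Let $\phi_k$ be its mollification in $(x,t)$ at scale $1/k$, with a kernel that is even in $t$. Then $|\phi_k(x,1)-1|\le K/k$. For large $k$, the quotient $\phi_k(x,t)/\phi_k(x,1)$ is a periodic law with constant $2K$ and neutral level $1$.

This quotient is smooth and odd in $t$, so its flux $a_k$ is smooth, and $|D_xa_k|\le C_k|\xi|$. The corresponding solutions $w_k$ are therefore 1-Lipschitz. Moreover, $a_k(x,\xi)\to a(x,\xi)$ for a.e. $x$ and all $\xi$. Strong monotonicity and dominated convergence give, on a period cell,

$$\|w_k-w\|_{H^1}\le C\|a_k(\cdot,\nabla w)-a(\cdot,\nabla w)\|_{L^2}\to0 .$$

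So $w$ is 1-Lipschitz. ∎

Next we replace an almost 1-Lipschitz solution by one that is exactly 1-Lipschitz. The use of extremal Lipschitz functions as obstacles is an idea from elastic–plastic torsion [4].

**Proposition 1.** *Let $u$ be a solution in a neighbourhood of a closed ball $\overline B$, and put*

$$m:=\max_{\overline B\times\overline B}(-Z_u)\ge0 .$$

*Let $D\subset B$ be open, with $Z_u(x,y)>m$ for all $x\in D$ and $y\in\partial B$. Then there is a 1-Lipschitz function $w$ on $\overline B$ that is a solution in $D$ and satisfies*

$$0\le u-w\le m\quad\text{in }\overline B.\tag{3.2}$$

*In particular, $|Z_u-Z_w|\le m$.*

**Proof.** The function $g(x):=\min_{y\in\overline B}(u(y)+|x-y|)$ is 1-Lipschitz, and $u-m\le g\le u$ in $\overline B$.

Let $Q$ be the cube concentric with $B$ whose side is eight times the radius of $B$. Continue $\phi|_Q$ periodically. Let $d_Q$ be the periodic distance, which is the Euclidean distance on $\overline B$. Put

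$$g^+(x):=\min_{y\in\partial B}\big(g(y)+d_Q(x,y)\big),\qquad g^-(x):=\max_{y\in\partial B}\big(g(y)-d_Q(x,y)\big).$$

These functions are periodic and 1-Lipschitz, and $g^-\le g^+$. Moreover, $g^-\le g\le g^+$ in $\overline B$, with equality on $\partial B$.

The penalty

$$F_k(x,s):=k\big[(s-g^+(x))_+-(g^-(x)-s)_+\big]$$

satisfies (3.1). By Lemma 2, the periodic solution of

$$\operatorname{div}a(x,\nabla w_k)=w_k/k+F_k(x,w_k)\tag{3.3}$$

is 1-Lipschitz. In particular, $|a(x,\nabla w_k)|\le1$. Testing with $w_k-g^-$ yields

$$k\int_Q\operatorname{dist}\big(w_k,[g^-,g^+]\big)^2dx\le2|Q|+\frac1{4k}\int_Q(g^-)^2dx.$$

So a subsequence converges uniformly to a 1-Lipschitz function $w$ with $g^-\le w\le g^+$. In particular, $w=g$ on $\partial B$.

To prove (3.2), fix $\theta>0$. For large $k$, the function $\zeta_k:=(w_k-u-\theta)_+$ has compact support in $B$. Where it is positive, $w_k>g^-$ and thus $F_k\ge0$. Testing (3.3) and the equation for $u$ with $\zeta_k$ gives

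$$K^{-1}\|\nabla\zeta_k\|_{L^2(B)}^2\le\frac1k\int_B|w_k|\zeta_k\,dx\to0.$$

Hence $w\le u+\theta$. Likewise, where $(u-m-\theta-w_k)_+$ is positive, $w_k<g^+$ and thus $F_k\le0$. Testing with this function gives $w\ge u-m-\theta$. Letting $\theta\to0$ proves (3.2).

For $x\in D$ and $y\in\partial B$ we now have $Z_w(x,y)\ge Z_u(x,y)-m>0$. Since $w=g$ on $\partial B$, this means $g^-<w<g^+$ in $D$. So on each compact subset of $D$, the penalty in (3.3) vanishes for large $k$. Caccioppoli's inequality for the differences $w_k-w_l$ shows that $w_k\to w$ in $H^1_{loc}(D)$. Hence $w$ is a solution in $D$. ∎

## 4 A Harnack inequality along segments

The equation cannot be differentiated in the usual way, because $\phi$ is only measurable in $x$. For 1-Lipschitz solutions there is a substitute in double divergence form.

**Lemma 3.** *Let $w$ be a 1-Lipschitz solution and $e$ a unit vector. Put*

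$$h:=1-\partial_ew\ge0,\qquad Y:=\nabla w-a(x,\nabla w),\qquad T:=hI+\tfrac12(e\otimes Y+Y\otimes e).$$

*Then $\sum_{i,l}\partial_i\partial_lT_{il}=0$ in the sense of distributions, and a.e.*

$$K^{-1}hI\le T\le KhI,\qquad T\nu\cdot\nu'=h\,\nu\cdot\nu'\quad\text{for }\nu,\nu'\perp e.\tag{4.1}$$

**Proof.** The double divergence of $T$ is

$$\Delta h+\partial_e\operatorname{div}Y=-\partial_e\Delta w+\partial_e\Delta w=0 .$$

The second statement in (4.1) is clear.

Let $t:=|\nabla w|\le1$ and $s:=\phi(x,t)\le1$, so that $|Y|=|t-s|$. The extreme eigenvalues of $T$ are $b\pm\frac12|t-s|$, where

$$b:=1-\tfrac12\big(\nabla w+a(x,\nabla w)\big)\cdot e\ \ge\ \tfrac12\big((1-t)+(1-s)\big).$$

Since $\phi(x,1)=1$, (2.1) gives $K^{-1}(1-t)\le1-s\le K(1-t)$. With $\kappa:=(K-1)/(K+1)$ it follows that

$$|t-s|\le\kappa\big((1-t)+(1-s)\big)\le2\kappa b.$$

So all eigenvalues of $T$ lie in $[(1-\kappa)b,(1+\kappa)b]$. This interval also contains $h$, the value of the quadratic form at a unit vector orthogonal to $e$. Since $(1+\kappa)/(1-\kappa)=K$, (4.1) follows. ∎

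Thus $h$ is a nonnegative adjoint solution of a uniformly elliptic operator in nondivergence form. Such functions have a doubling property on balls [3, 10], which we recall in part (1) below. We need a lower bound on a single segment, and there the second statement in (4.1) is essential.

**Proposition 2.** *For each $\ell\in(0,\frac1{16}]$ there is $c(\ell)>0$, depending only on $d,K,\ell$, with the following property. Let $w$ be a 1-Lipschitz solution in $B_{7/8}$ and let $\eta\geq0$. Suppose that $Z_w\ge\eta$ for all pairs in $\overline B_{3/4}$ at distance $1$. Then*

$$Z_w(x,y)\ge c(\ell)\,\eta\qquad\text{for all }x,y\in\overline B_{3/4}\text{ with }|x-y|\ge\ell .$$

**Proof.** Fix such a pair, labelled so that $w(x)\ge w(y)$. Let $h$ and $T$ belong to $e:=(x-y)/|x-y|$. Choose coordinates $(z',z_d)$ with $e=e_d$.

The cylinder $\{|z'|<\frac12,\ |z_d|<\frac12\}$ lies in $B_{3/4}$. Integrating $h$ along its vertical segments gives

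$$\int_{B_{3/4}}h\,dz\ge c\,\eta,\qquad c=c(d)>0.\tag{4.2}$$

**(1)** *From large balls to small balls.* Let $\overline B_r(z_0)\subset B_{7/8}$ and $\psi:=(r^2-|z-z_0|^2)_+^2$. This function belongs to $W^{2,\infty}$, so $\int T:D^2\psi\,dz=0$. By (4.1), in $B_r(z_0)$,

$$T:D^2\psi\ge h\big[8K^{-1}|z-z_0|^2-4dK(r^2-|z-z_0|^2)\big].$$

For some $\theta=\theta(d,K)<1$, the bracket is at least $r^2/K$ outside $B_{\theta r}(z_0)$. Hence

$$\int_{B_r(z_0)}h\,dz\le(1+4dK^2)\int_{B_{\theta r}(z_0)}h\,dz .$$

Iterating this inequality and using chains of overlapping balls, we obtain

$$\int_{B_{3/4}}h\,dz\le C(d,K,r)\int_{B_r(z_0)}h\,dz\qquad\big(z_0\in\overline B_{3/4},\ 0<r\le\tfrac1{32}\big).\tag{4.3}$$

**(2)** *From small balls to segments.* Put $M:=6K$. We claim that every 1-Lipschitz solution in $B_2$ satisfies

$$\int_{B_{1/(4M)}}h\,dz\le C(d)\,\big[2-w(e)+w(-e)\big].\tag{4.4}$$

Consider the integrable functions

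$$\Psi(z):=\int_{|z'|}^\infty(1-z_d^2-M\varrho)_+^3\,\varrho^{2-d}\,d\varrho,\qquad\omega(z):=3(1-z_d^2-M|z'|)_+^2\,|z'|^{2-d}.$$

Both are supported in $\overline B_1$. Denote derivatives in $z'$ by a prime. Then

$$\nabla'\Psi=-(1-z_d^2-M|z'|)_+^3\,\frac{z'}{|z'|^{d-1}}.$$

Let $c_d$ be the measure of the unit sphere in $\mathbb R^{d-1}$, with $c_2=2$. In the sense of distributions,

$$\Delta'\Psi=M\omega-c_d(1-z_d^2)_+^3\,\delta_0(z').$$

The derivatives $\partial_d\nabla'\Psi$ and $\partial_d^2\Psi$ are integrable functions, and

$$|\partial_d\nabla'\Psi|\le2\omega,\qquad\partial_d^2\Psi\ge-6\int_{|z'|}^\infty(1-z_d^2-M\varrho)_+^2\,\varrho^{2-d}d\varrho\ge-\frac2M\,\omega .$$

The last step holds because the integrand is nonincreasing in $\varrho$ and vanishes for $\varrho\ge1/M$.

Mollify $w,h,T$, and denote the results by $\tilde w,\tilde h,\tilde T$. Both (4.1) and the double divergence equation are preserved. Therefore

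$$\begin{aligned}0&=\langle\Delta'\Psi,\tilde h\rangle+\int\Big(2\sum_{i<d}\tilde T_{id}\,\partial_i\partial_d\Psi+\tilde T_{dd}\,\partial_d^2\Psi\Big)dz\\&\ge\Big(M-4K-\frac{2K}M\Big)\int\tilde h\,\omega\,dz-c_d\int_{-1}^1\tilde h(0,z_d)\,dz_d .\end{aligned}$$

The factor in parentheses is at least $1$, and $\omega\ge\frac34$ on $B_{1/(4M)}$. The last integral equals $2-\tilde w(e)+\tilde w(-e)$. Removing the mollification proves (4.4).

**(3)** *Conclusion.* Let $z_0:=(x+y)/2$ and $r:=\ell/2$. Apply (4.4) to $w(z_0+r\,\cdot)/r$. This gives

$$\int_{B_{r/(4M)}(z_0)}h\,dz\le Cr^{d-1}\big[2r-w(z_0+re)+w(z_0-re)\big]\le Cr^{d-1}Z_w(x,y).$$

The second inequality holds because $w$ is 1-Lipschitz on the two remaining parts of the segment from $y$ to $x$. Now (4.2) and (4.3) complete the proof. ∎

## 5 A gradient bound that is independent of the geometry

We can now state the main result.

**Theorem 1.** *For $d\ge2$ and $K\ge1$ there is $\delta=\delta(d,K)>0$ with the following property. Let $\phi$ satisfy (2.1) and have the neutral level $t_0$. Let $u$ be a solution in $B_R$. Suppose that, for some function $\bar u$ with Lipschitz constant $L<t_0$,*

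$$\operatorname*{osc}_{B_R}(u-\bar u)\le\delta\,(t_0-L)\,R.\tag{5.1}$$

*Then $|u(x)-u(y)|<t_0|x-y|$ for all distinct $x,y\in B_{R/2}$. In particular,*

$$|\nabla u|\le t_0\quad\text{and}\quad|a(x,\nabla u)|\le t_0\qquad\text{a.e. in }B_{R/2}.$$

The choice $\bar u=0$ gives the condition $\operatorname{osc}_{B_R}u\le\delta t_0R$.

**Proof.** We may assume $t_0=1$. Fix $x_0\in B_{R/2}$. For $0<r\le R/2$ define the *excess* and the *slack*

$$\begin{aligned}m(r)&:=\max\{-Z_u(x,y):x,y\in\overline B_r(x_0)\}\ge0,\\ \eta(r)&:=\min\{Z_u(x,y):x,y\in\overline B_r(x_0),\ |x-y|\ge r/8\}.\end{aligned}$$

With $c(\cdot)$ from Proposition 2 and $C_0,\alpha$ from (R1), we choose constants as follows. Put $c_1:=c(\frac1{16})/4$. Take integers $N\ge4$ and $k\ge1$ with $C_0(2/N)^\alpha\le\frac12$ and $2^{-k}\le c_1$. Then put

$$\ell:=\frac1{4Nk},\qquad\varepsilon:=\min\Big\{\frac12,\ c_1,\ \frac{c(\ell)}4\Big\},\qquad\delta:=\frac\varepsilon{64}.$$

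All these constants depend only on $d$ and $K$. The core of the proof is the implication

$$m(r)<\varepsilon\,\eta(r)\quad\Longrightarrow\quad m(r/2)<\varepsilon\,\eta(r/2).\tag{5.2}$$

We prove it in parts (1) and (2). There we rescale to $r=1$, $x_0=0$, and write $m=m(1)$, $\eta=\eta(1)$.

**(1)** *The slack decreases at most by a fixed factor.* Since $\eta>m$, Proposition 1 applies with $B=B_1$ and $D=B_{7/8}$. The replacement $w$ satisfies $Z_w\ge\eta-m\ge\eta/2$ for pairs at distance $1$.

Let $\ell'\le\frac1{16}$. By Proposition 2, all pairs in $\overline B_{3/4}$ at distance at least $\ell'$ satisfy

$$Z_u\ge Z_w-m\ge\tfrac12c(\ell')\eta-m.$$

The choice $\ell'=\frac1{16}$ gives

$$\eta(\tfrac12)\ge c_1\eta.\tag{5.3}$$

The choice $\ell'=\ell$ gives

$$Z_u(x,y)\ge2\varepsilon\eta-m>m\qquad\text{for }x,y\in\overline B_{3/4},\ |x-y|\ge\ell.\tag{5.4}$$

**(2)** *The excess decreases at least by the same factor.* We claim that

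$$m(s)\le\tfrac12\,m(s+N\ell)\qquad\text{if }s>0,\ s+N\ell\le\tfrac34.\tag{5.5}$$

Let $x,y\in\overline B_s$ with $Z_u(x,y)<0$. By (5.4), $|x-y|<\ell$. Put $B':=B_{N\ell}(x)$ and $D':=B_{N\ell/2}(x)$. The excess $m'$ of $u$ on $\overline{B'}$ satisfies $m'\le m(s+N\ell)\le m$.

Points of $D'$ have distance greater than $\ell$ from $\partial B'$. So by (5.4), Proposition 1 applies to $B'$ and $D'$. It yields a 1-Lipschitz solution $w'$ in $D'$ with $0\le u-w'\le m'$. Now (R1), applied to $u-w'$, gives

$$-Z_u(x,y)\le|(u-w')(x)-(u-w')(y)|\le C_0(2/N)^\alpha m'\le\tfrac12m'.$$

This proves (5.5). Since $kN\ell=\frac14$, we may apply it $k$ times. Together with (5.3), this gives

$$m(\tfrac12)\le2^{-k}m\le c_1m<\varepsilon c_1\eta\le\varepsilon\,\eta(\tfrac12),$$

which is (5.2).

**(3)** *Iteration.* We return to the original scale. By (5.1),

$$Z_u(x,y)\ge(1-L)\big(|x-y|-\delta R\big).$$

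Hence $m(R/2)\le\delta(1-L)R$ and $\eta(R/2)\ge(1-L)R/32$. So the hypothesis of (5.2) holds for $r=R/2$.

By induction, $\eta(2^{-i}R)>0$ for all $i\ge1$. This gives $Z_u(x_0,y)>0$ whenever $0<|y-x_0|\le R/2$. The point $x_0\in B_{R/2}$ was arbitrary, and more distant pairs are handled through their midpoint. The flux bound follows from $\phi(x,t)\le\phi(x,t_0)=t_0$ for $t\le t_0$. ∎

**Corollary 1.** *If a law has arbitrarily large neutral levels, then all its solutions are locally Lipschitz.*

**Proof.** Solutions are locally bounded by (R1). Apply Theorem 1 with $\bar u=0$ and a sufficiently large neutral level. ∎

An example is $p(t)=1+\frac12\sin\log(1+t)$. It satisfies (2.1) with $K=4$ and has the neutral levels $e^{k\pi}-1$, $k\geq1$. For every measurable $\Omega$, solutions for the flux $a_\Omega$ thus obey

$$\|\nabla u\|_{L^\infty(B_{R/2})}\le C(d)\Big(1+R^{-1}\operatorname*{osc}_{B_R}u\Big).$$

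Here $p$ oscillates between $\frac12$ and $\frac32$ as $t\to\infty$. So the bound does not come from closeness to the Laplacian at large gradients, as it does in the theory initiated in [7].

Theorem 1 also covers any number of nonlinear phases satisfying (2.1) whose graphs share one point $(t_0,s_0)$ with $t_0>0$. It suffices to multiply $\phi$ by $t_0/s_0$.

We end this section by comparing the proof with the two nearest known methods.

For $d=2$, let $u^*$ be a stream function of the flux and identify $\mathbb R^2$ with $\mathbb C$. By (2.2), the map $u+iu^*-\bar\xi z$ is quasiregular for every $\xi$ on the circle $|\xi|=t_0$. This circle is a separating curve of the kind used in [11], where injectivity of all these maps confines the gradient to one side. We claim no novelty for this planar mechanism. For $d\ge3$ there is no such map, and Propositions 1 and 2 take its place.

The method of Ishii and Lions [16] works in all dimensions. However, its localizing terms and its strictly concave modulus move the gradient off the sphere $|\xi|=t_0$, and off this sphere there is no control of $D_xa$. For this reason we double the variables only in the periodic Lemma 2, and localize by the iteration (5.2).

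## 6 Some consequences for the interface problem

From now on $d=3$, and $p$ and $j$ are as in Section 2.2.

### 6.1 The worst shape under a uniform remote field

**Theorem 2.** *Let $\xi_\infty\ne0$ and*

$$t^+:=\inf\{t\ge|\xi_\infty|:p(t)=1\}\in(0,\infty].$$

*(i) For every bounded measurable set $\Omega$, $|\nabla U_\Omega|\le t^+$ a.e. in $\mathbb R^3$.*

*(ii) The supremum of $\|\nabla U_\Omega\|_{L^\infty(\mathbb R^3)}$ over all bounded Lipschitz domains with connected exterior equals $t^+$.*

*(iii) If $t^+=\infty$, there is a bounded open set $\Omega$ for which $U_\Omega$ is not locally Lipschitz.*

**Proof.** We proceed in four parts.

**(1)** *The upper bound.* If $t^+=|\xi_\infty|$, then $U_\Omega=\xi_\infty\cdot x$. So let $|\xi_\infty|<t^+<\infty$. The function $U_\Omega-\xi_\infty\cdot x$ is continuous, lies in $L^6$, and is harmonic outside a ball. Hence it is bounded. Theorem 1 applies with $t_0=t^+$, $\bar u=\xi_\infty\cdot x$, and all large $R$. This proves (i).

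**(2)** *A small ball amplifies the field.* We use the blow-up argument known from topological derivatives, compare [1, 13].

For $t=|\xi|>0$, let $\vartheta=\vartheta(t)$ solve $\vartheta p(\vartheta)+2\vartheta=3t$. A direct computation shows that the bonded field of the unit ball in the remote field $\xi$ is $\xi\cdot y+z_\xi(y)$, where

$$z_\xi(y):=(\vartheta/t-1)\,(\xi\cdot y)\,\min\{1,|y|^{-3}\}.$$

On the outer side of the unit sphere, the gradient of this field has modulus $\vartheta$ at the equator and $\vartheta p(\vartheta)$ at the poles. Put

$$A(t):=\max\{\vartheta,\vartheta p(\vartheta)\}.$$

The function $A$ is continuous. Since $t=\frac23\vartheta+\frac13\vartheta p(\vartheta)$, we have $A(t)>t$ unless $p(t)=1$.

Now let $\Omega$ be bounded and open, let $x_0\notin\overline\Omega$, and let $\xi:=\nabla U_\Omega(x_0)\ne0$. For small $r$, put

$$B:=B_r(x_0),\qquad z_r:=r\,z_\xi\big((\cdot-x_0)/r\big),\qquad V:=U_\Omega+z_r .$$

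The residual of $V$ in equation (2.6) for the set $\Omega\cup B$ is the functional $\zeta\mapsto\int G\cdot\nabla\zeta\,dx$, where

$$G:=a_{\Omega\cup B}(x,\nabla V)-a_\Omega(x,\nabla U_\Omega)-a_B(x,\xi+\nabla z_r)+\xi .$$

The field $G$ vanishes outside $\Omega\cup B$. In $\Omega$ we have $|G|\le(K+1)|\nabla z_r|=O(r^3)$. In $B$ we have $|G|\le(K+1)|\nabla U_\Omega-\xi|=O(r)$. By (2.2),

$$\|\nabla(U_{\Omega\cup B}-V)\|_{L^2}\le K\|G\|_{L^2}=O(r^{5/2}).$$

Thus $\nabla U_{\Omega\cup B}(x_0+ry)\to\xi+\nabla z_\xi(y)$ in $L^2_{loc}$ as $r\to0$. Consequently, for every $t'<A(|\xi|)$ and all small $r$, there is a point of $B_{2r}(x_0)\setminus\overline{\Omega\cup B}$ at which $|\nabla U_{\Omega\cup B}|>t'$.

**(3)** *Iteration.* Start with $\Omega_1=\emptyset$, $x_1=0$, and $t_1=|\xi_\infty|$. As long as $t_k<t^+$, part (2) gives an arbitrarily small radius $r_k$, a set $\Omega_{k+1}=\Omega_k\cup B_{r_k}(x_k)$, and a point $x_{k+1}\in B_{2r_k}(x_k)\setminus\overline{\Omega_{k+1}}$ with

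$$t_{k+1}:=|\nabla U_{\Omega_{k+1}}(x_{k+1})|\ge\tfrac12\big(t_k+A(t_k)\big).$$

The balls have disjoint closures. If the process does not stop, a finite limit of the increasing sequence $(t_k)$ is a fixed point of $A$. So in every case $\sup_kt_k\ge t^+$.

By (2.2) and $|p-1|\le K$, any two bounded measurable sets satisfy

$$\|\nabla(U_\Omega-U_{\Omega'})\|_{L^2}\le K^2\|\nabla U_\Omega\|_{L^2(\Omega\triangle\Omega')}.\tag{6.1}$$

If $t^+=\infty$, then $t_k\to\infty$. By (6.1), there are numbers $\mu_k>0$ such that

$$\|\nabla U_{\Omega'}\|_{L^\infty(B_1(x_k))}>t_k-1\qquad\text{whenever }|\Omega'\triangle\Omega_k|<\mu_k .$$

Choose the radii $r_k\le2^{-k}$ successively so small that $\Omega:=\bigcup_k\Omega_k$ meets all these conditions. The points $x_k$ stay bounded, so (iii) follows.

**(4)** *Lipschitz domains.* Let $0<\tau<t^+$. By part (3) there are a finite, possibly empty, union $\Omega_*$ of balls with disjoint closures, and a point $x_*\notin\overline\Omega_*$ with $|\nabla U_{\Omega_*}(x_*)|>\tau$.

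Choose coordinates such that $x_*=0$ and $\partial_3U_{\Omega_*}>\tau$ on a closed ball $\overline B_r$ disjoint from $\overline\Omega_*$. Put

$$P_k:=\{|x'|<r,\ -1/k<x_3<0\},\qquad\Sigma:=\{|x'|<r,\ x_3=0\},\qquad B^+:=B_r\cap\{x_3>0\}.$$

For large $k$, join the plate $P_k$ and the balls of $\Omega_*$ into a chain by thin disjoint tubes that avoid $\overline{B^+}$. This gives bounded Lipschitz domains $\Omega^k$ with connected exterior such that

$$\Sigma\subset\partial\Omega^k,\qquad\Omega^k\cap B^+=\emptyset,\qquad|\Omega^k\triangle\Omega_*|\to0.$$

By (6.1), $\nabla(U_{\Omega^k}-U_{\Omega_*})\to0$ in $L^2$. Hence $\|\nabla U_{\Omega^k}\|_{L^\infty}>\tau$ for large $k$. This proves (ii). ∎

Corollary 1 and Theorem 2 (iii), the latter with $|\xi_\infty|$ large, give the following characterization.

**Corollary 2.** *Let $d=3$. All solutions of $\operatorname{div}a_\Omega(x,\nabla u)=0$ are locally Lipschitz for all measurable sets $\Omega$ if and only if the set $\{t:p(t)=1\}$ is unbounded.*

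### 6.2 Sticking for all geometries

**Theorem 3.** *Let $f=0$, $q=0$, $\xi_\infty\ne0$, and let $j$ have the threshold $\tau$. The interface sticks for every admissible geometry if and only if there is a number $t_0$ with*

$$|\xi_\infty|\le t_0\le\tau,\qquad p(t_0)=1.\tag{6.2}$$

*If (6.2) fails and $j$ satisfies the first condition in (2.5), then there is an admissible geometry for which (2.5) holds and the unique solution of (2.4) has nonzero slip.*

**Proof.** Condition (6.2) means $t^+\le\tau$. In that case the interface sticks by Theorem 2 (i) and Lemma 1.

Let $\tau<t^+$. Take the domains $\Omega^k$ from part (4) of the preceding proof, and let $\mathsf t_k$ be their tractions. Fix $\zeta\in C_c^\infty(B_r)$ with $\zeta\ge0$ and $\zeta(0)>0$. Let $v$ be $\zeta|_\Sigma$, extended by zero to $\partial\Omega^k$.

Test (2.6) with the function that equals $\zeta$ in $B^+$, equals $(1+kx_3)\zeta$ in $P_k$, and vanishes elsewhere. This gives

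$$\langle\mathsf t_k,v\rangle=-\int_{B^+}\nabla U_{\Omega^k}\cdot\nabla\zeta\,dx\ \longrightarrow\ \int_\Sigma\partial_3U_{\Omega_*}\,v\,ds>\tau\int_\Sigma v\,ds.$$

Fix $k$ so large that $\langle\mathsf t_k,v\rangle>\tau\int_\Sigma v\,ds$. Then (2.7) fails for $\Gamma_s=\Sigma$.

Splitting $v$ by a smooth partition of unity shows that (2.7) also fails for suitable discs $\Gamma_s\subset\Sigma$ of arbitrarily small area. For these discs, $c_{\mathcal A}$ is at least its value for $\Sigma$. On the other hand, $\|\gamma\|^2\le C|\Gamma_s|^{1/2}$ by the embedding $H^{1/2}(\Gamma)\subset L^4(\Gamma)$. So (2.5) holds for a sufficiently small disc. ∎

For example, let $p(t)=\frac12+\frac1{1+t}$ and $\tau=1$. Then every admissible geometry sticks under all remote fields with $|\xi_\infty|\le1$. For a constant $p\ne1$, by contrast, every nonzero remote field makes some geometry slip, however large the threshold.

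### 6.3 Small loads and an optimal control problem

Now let $\xi_\infty=0$ and fix an admissible geometry. For $r>0$, let $U_{ad}$ be the closed subspace of all $(f,q)\in L^2(\Omega)\times L^2(\Gamma)$ that vanish within distance $r$ of $\overline\Gamma_s$. Edges of $\Gamma$ may run from $\Gamma_s$ into the support of the loads, so the local form of Theorem 1 is needed here. Write $\|(f,q)\|_*$ for the norm in $\mathcal D^*$ of the right-hand side of (2.6).

Under (2.5), let $\mathcal S(f,q)$ be the solution of (2.4). For a target $y_d\in E$ and $\rho>0$, consider the distributed-boundary cost of [15, Section 6.2],

$$I(f,q):=\tfrac12\|\mathcal S(f,q)-y_d\|_E^2+\tfrac\rho2\big(\|f\|_{L^2(\Omega)}^2+\|q\|_{L^2(\Gamma)}^2\big).$$

Let $I_0$ be the same cost with $\mathcal S$ replaced by the bonded state $\mathcal S_0(f,q):=(U|_\Omega,0)$.

**Theorem 4.** *Suppose that $p(t_0)=1$ for some $t_0\in(0,\tau]$.*

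*(i) There is $c=c(K)>0$, independent of the geometry, such that the interface sticks for all $(f,q)\in U_{ad}$ with $\|(f,q)\|_*\le c\,t_0r^{3/2}$.*

*(ii) Suppose also (2.5). There is $\varepsilon_0=\varepsilon_0(K,t_0,r,\Omega)>0$ such that, if $\|y_d\|_E\le\varepsilon_0\sqrt\rho$, then $I$ and $I_0$ have the same minimizers over $U_{ad}$.*

**Proof.** By (2.2), $\|\nabla U\|_{L^2}\le K\|(f,q)\|_*$. For $x_0\in\overline\Gamma_s$, the field $U$ is a solution in $B_r(x_0)$. By (R1) and Poincaré's inequality,

$$\operatorname*{osc}_{B_{r/2}(x_0)}U\le C(K)\,r^{-1/2}\|(f,q)\|_*\le\delta t_0r/2,$$

provided that $c$ is small. Theorem 1 gives $|\nabla U|\le t_0$ in $B_{r/4}(x_0)$. Lemma 1 now proves (i).

The embedding of $L^2(\Omega)\times L^2(\Gamma)$ into $\mathcal D^*$ is continuous. So by (i) and uniqueness, $\mathcal S=\mathcal S_0$ on a closed ball in $U_{ad}$ of some radius $\varepsilon_0$ about $0$. On this ball, $I=I_0$. Outside it, both costs exceed

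$$\tfrac\rho2\varepsilon_0^2\ge\tfrac12\|y_d\|_E^2=I(0,0)=I_0(0,0).$$

This proves (ii). ∎

In this regime the control problem for the HVI reduces exactly to a control problem for a monotone equation, and the optimal controls do not depend on $j$.

## 7 Conclusions and an Outlook

For the scalar, uniformly elliptic interface problem, a single crossing of the two material laws bounds the bonded field independently of the geometry, under the closeness condition (5.1) and away from sources. In three dimensions the crossings determine both the worst field under a uniform load and the least friction threshold that lets every geometry stick.

Several questions remain open.

- Theorem 1 excludes sources in the ball. We do not know whether Corollary 1 remains true for a bounded right-hand side.
- Our results say nothing about the tractions after slip has started.
- The proofs use comparison arguments for scalar equations. It would be of interest to know whether neutral levels have a counterpart for elasticity systems.
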